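\documentclass[a4paper,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate,fullpage,hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\e}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\dist}{dist}

\title[Global minimizers from an explicit attack]{Adversarial Classification: Global Minimizers from an Explicit Attack}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider binary classification against an adversary who may move each input by a distance at most $\e$. Garc\'ia Trillos and Murray proved that, in one dimension and for small $\e$, an optimal classifier is obtained by letting the boundary of the Bayes classifier evolve under a system of ordinary differential equations, and that a transportation plan certifies its optimality. We give a short, self-contained proof. We shift the two classes towards each other near the Bayes boundary, using a fixed cutoff function, and check that the evolved classifier is the ordinary Bayes classifier of the shifted data. The transportation plan is then given by a single formula. The argument also gives uniqueness and an explicit range of $\e$, and it proves the conditional theorem of the same authors in higher dimension.
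\end{abstract}

\maketitle

\noindent\textbf{\textit{Keywords and phrases.}} adversarial learning, Bayes classifier, optimal transportation, calibration, geometric flow

\section{Introduction}

An accurate classifier can often be defeated by small changes to its inputs. A standard response is to minimize a robust risk $R_\e$, the probability of error when an adversary may first move each input by up to $\e$. For $\e=0$ this problem is solved point by point. If $p_0$ and $p_1$ are the densities of the two classes, weighted by their probabilities, then the Bayes classifier $\{p_1>p_0\}$ is optimal. For $\e>0$ the decisions at nearby points interact, and it is much harder to tell whether a given classifier is optimal.

Garc\'ia Trillos and Murray \cite{GM} proposed to start from the Bayes classifier and follow its boundary as $\e$ grows. In one dimension, a right endpoint $b$ of an optimal set should satisfy the first order condition
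\begin{equation}\label{eq:intro}
p_0(b+\e)=p_1(b-\e),
\end{equation}
and a left endpoint should satisfy its mirror image. Differentiation in $\e$ turns these conditions into differential equations. The main theorem of \cite{GM} says that this local procedure finds a global minimizer. Informally, it reads as follows.

\begin{theorem}[\cite{GM}]
Let $p_0,p_1$ be $C^1$ weighted densities on $\R$ that cross finitely many times, always transversally. For all small $\e$, evolving the endpoints of the Bayes classifier by the equations \eqref{eq:ode} produces a global minimizer of $R_\e$.
\end{theorem}

The precise statement, Theorem \ref{thm:main} below, also provides a transportation plan whose cost matches the risk of this minimizer. The original proof works by building that plan. For each endpoint it locates two auxiliary points through mass balance equations, defines two monotone rearrangements between the classes, and bounds their displacements. These pieces, their inverses and two residual plans are then assembled, and a duality theorem is applied.

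In this paper we prescribe the adversary's move instead. Condition \eqref{eq:intro} says that $b$ is a crossing point of the \emph{translated} densities $p_0(\cdot+\e)$ and $p_1(\cdot-\e)$. Left endpoints call for the opposite translation, so we join the translations with a cutoff. Take a function $V$ with $|V|\le 1$ that equals $1$ near the right endpoints of the Bayes classifier, equals $-1$ near its left endpoints, and vanishes a little farther away. The adversary can turn $p_0,p_1$ into
\[
q_0(x)=p_0(x+\e V(x))\,(1+\e V'(x)),\qquad q_1(x)=p_1(x-\e V(x))\,(1-\e V'(x)).
\]
Near an endpoint, $q_0-q_1$ is monotone and vanishes at the evolved endpoint. Elsewhere it has the sign of $p_0-p_1$. The evolved set is therefore a Bayes classifier for $q_0,q_1$, and no classifier does better against this attack. On the other hand, no attack does more damage to the evolved set, since this one already carries a full layer of width $\e$ of each class across its boundary. These two facts prove optimality.

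Mass balance is automatic here because the attack is a change of variables, and the displacement bound is just $|V|\le1$. We need no rearrangements, no duality theorem and no existence or regularity theory for minimizers.

Section \ref{sec:lit} discusses earlier work, and Section \ref{sec:setup} sets up the problem and proves an elementary optimality criterion. Section \ref{sec:ode} recalls the evolution equations, and Section \ref{sec:global} proves the main theorem. In Section \ref{sec:high} we run the same argument along normal lines to treat higher dimensions. Section \ref{sec:conclusion} mentions what remains open.

\section{Related literature}\label{sec:lit}

\subsection{Adversarial learning}
The theorems proved here are Theorems 5.4 and 6.4 of \cite{GM}; our contribution is their proof. The link between robust risk and optimal transportation is due to Bhagoji, Cullina and Mittal \cite{BCM} and to Pydi and Jog \cite{PJ1}. For two Gaussians with a common covariance, \cite{BCM} finds an optimal attack by translating the classes, and our attack is a localized version of that one. Pydi and Jog \cite{PJ2} showed that the optimal robust risk is the largest Bayes risk that the adversary can create, and Frank \cite{F} states the corresponding complementary slackness conditions. The optimality criterion in Lemma \ref{lem:criterion} is a case of the easy direction of this principle. These general results do not identify the optimal attack, which is the task that remains.

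Frank \cite{F} also shows that one-dimensional minimizers are equivalent to unions of intervals satisfying the first order conditions, so that one can find them by comparing candidates. For the theorem considered here she refers to the proof in \cite{GM}, which is the only earlier proof we know. Morris and Murray \cite{MM} prove that minimizers converge to the Bayes classifier, locally in the Hausdorff distance. Morris, Murray and Stinson \cite{MMS} obtain rates for this convergence, with a comparison argument that uses a change of variables by a dilation. We use none of these results.

\subsection{Calibrations and geometric flows}
Multiplying the normal field of a surface by a cutoff is a familiar device in calibration arguments for the perimeter; see for example \cite{FHLS}. Our field $V$ is of this kind. In the adversarial setting, the closest computation to ours is that of Bungert, Laux and Stinson \cite[Proposition 3.4]{BLS}. They use the maps $x\mapsto x\pm\e\nabla u/|\nabla u|$ and their Jacobians to produce local subgradients of a nonlocal total variation at a smooth function $u$ without critical points. Bungert and Schmitt \cite{BS} give a general dual description of such subgradients. Finally, our transportation plan is adapted from the classical maximal coupling of two densities \cite{L}.

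\section{Problem setup}\label{sec:setup}

Let $\rho_0,\rho_1$ be probability densities on $\R^d$, let $w_0,w_1$ be class probabilities with $w_0+w_1=1$, and write $p_i=w_i\rho_i$. The data distribution on $\R^d\times\{0,1\}$, and the same distribution with its labels swapped, are
\[
\nu=p_0\,dx\otimes\delta_0+p_1\,dx\otimes\delta_1,\qquad \nu^S=p_0\,dx\otimes\delta_1+p_1\,dx\otimes\delta_0 .
\]
We identify a classifier with the Borel set $B$ on which it predicts $1$. It is a \emph{Bayes classifier} for $p_0,p_1$ if $p_0\le p_1$ on $B$ and $p_0\ge p_1$ on $B^c$. An \emph{attack} is a pair of Borel maps $g_0,g_1:\R^d\to\R^d$ with $|g_i(x)-x|\le\e$ for all $x$, and the robust risk is
\[
R_\e(B)=\sup_{(g_0,g_1)}\left\{\int_{g_0^{-1}(B)}p_0\,dx+\int_{g_1^{-1}(B^c)}p_1\,dx\right\}.
\]
Put $B^\e=\{x:\dist(x,B)\le\e\}$ and $B^{-\e}=\{x:\dist(x,B^c)>\e\}$, both read as $B$ when $\e=0$. (For the sets $A_\e$ in our theorems, the choice of strict or weak inequalities only affects null sets.) Every attack has $g_0^{-1}(B)\subseteq B^\e$ and $g_1^{-1}(B^c)\subseteq(B^{-\e})^c$, so
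\begin{equation}\label{eq:upper}
R_\e(B)\le\int_{B^\e}p_0\,dx+\int_{(B^{-\e})^c}p_1\,dx .
\end{equation}

\subsection{An optimality criterion and its transportation plan}

Let $\Gamma(\nu,\nu^S)$ be the set of couplings of $\nu$ and $\nu^S$. For $z_1=(x_1,y_1)$ and $z_2=(x_2,y_2)$, let $c_\e(z_1,z_2)=0$ if $y_1=y_2$ and $|x_1-x_2|\le2\e$, and let $c_\e(z_1,z_2)=1$ otherwise. We say that $\pi\in\Gamma(\nu,\nu^S)$ \emph{certifies} a set $A$ if
\begin{equation}\label{eq:certify}
\int_{A^{-\e}}p_1\,dx-\int_{A^\e}p_0\,dx=\frac12\int c_\e\,d\pi+\frac12(w_1-w_0).
\end{equation}
This is the identity asserted in \cite[Theorem 5.4]{GM}.

\begin{lemma}\label{lem:criterion}
Let $T_0,T_1$ be $C^1$ diffeomorphisms of $\R^d$ with $|T_i(x)-x|\le\e$ for all $x$, and let $q_i=(p_i\circ T_i)\,|\det DT_i|$. Suppose that a Borel set $A$ satisfies:
\begin{enumerate}[\upshape(a)]
\item $T_0(A)=A^\e$ and $T_1(A)=A^{-\e}$, up to Lebesgue null sets;
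\item $q_0\le q_1$ on $A$ and $q_0\ge q_1$ on $A^c$.
\end{enumerate}
Then $A$ minimizes $R_\e$ among all Borel sets, and some $\pi\in\Gamma(\nu,\nu^S)$ certifies $A$.
\end{lemma}

\begin{proof}
Let $m=\min(q_0,q_1)$. By change of variables, $\int_{T_i(B)}p_i=\int_Bq_i$ for every Borel set $B$. The attack $g_i=T_i^{-1}$ therefore gives
\begin{equation}\label{eq:lower}
R_\e(B)\ge\int_Bq_0+\int_{B^c}q_1\ge\int m .
\end{equation}
Using \eqref{eq:upper}, (a) and (b) in turn, we also have
\begin{equation}\label{eq:value}
R_\e(A)\le\int_{A^\e}p_0+\int_{(A^{-\e})^c}p_1=\int_Aq_0+\int_{A^c}q_1=\int m .
\end{equation}
Hence $A$ is a minimizer.

Define the measure $\pi$ by its action on bounded Borel functions $f$:
\[
\int f\,d\pi=\sum_{i=0}^1\int\Big[m\,f\big((T_ix,i),(T_{1-i}x,i)\big)+(q_i-m)\,f\big((T_ix,i),(T_ix,1-i)\big)\Big]dx .
\]
In the first argument, $(T_ix,i)$ carries total weight $q_i(x)$. In the second argument, so does $(T_ix,1-i)$. Since $T_i$ pushes $q_i\,dx$ forward to $p_i\,dx$, the marginals of $\pi$ are $\nu$ and $\nu^S$. Pairs of the first kind cost $0$ and pairs of the second kind cost $1$, so $\int c_\e\,d\pi=1-2\int m$. The right side of \eqref{eq:certify} thus equals $w_1-\int m$, and by \eqref{eq:value} so does the left side.
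\end{proof}

\begin{remark}[Optimality of the plan]
One can also see directly that $\pi$ has minimal cost. Let $W=(A^\e\times\{0\})\cup((A^{-\e})^c\times\{1\})$, and let $W^S$ be $W$ with the labels swapped. If $c_\e(z_1,z_2)=0$, then $z_1\in W$ or $z_2\in W^S$, because the midpoint of $x_1$ and $x_2$ lies in either $A$ or $A^c$. Every coupling therefore costs at least $1-\nu(W)-\nu^S(W^S)=1-2\int m$.
\end{remark}

\section{The evolution equations in one dimension}\label{sec:ode}

Let $d=1$. We work under the hypotheses of \cite[Assumption 5.1]{GM}.

\begin{assumption}\label{as:densities}
The functions $p_0,p_1$ belong to $C^1(\R)$. There are finitely many points $x$ with $p_0(x)=p_1(x)>0$, and $p_0'(x)\ne p_1'(x)$ at each of them.
\end{assumption}

As in \cite{GM}, the Bayes classifier is written as $A_0=\bigcup_{k=1}^K(a_k(0),b_k(0))$, where $-\infty\le a_1(0)<b_1(0)<\dots<b_K(0)\le\infty$. Infinite endpoints stay fixed, and finite ones evolve by
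\begin{equation}\label{eq:ode}
\frac{da_k}{d\e}=-\frac{p_1'(a_k+\e)+p_0'(a_k-\e)}{p_1'(a_k+\e)-p_0'(a_k-\e)},\qquad
\frac{db_k}{d\e}=-\frac{p_0'(b_k+\e)+p_1'(b_k-\e)}{p_0'(b_k+\e)-p_1'(b_k-\e)} .
\end{equation}
At a finite endpoint $\xi$ of $A_0$ we have $p_0(\xi)=p_1(\xi)$ by continuity. Posing \eqref{eq:ode} with initial value $\xi$ presupposes that this common value is positive. Otherwise both densities have a minimum at $\xi$, and the equation reads $0/0$ there. This is implicit in the statement in \cite{GM}, and is used in Step 1 of the proof given there.

To treat all endpoints at once, put $s=s_\xi=1$ if $\xi$ is a right endpoint and $s=-1$ if it is a left endpoint. The function $p_0-p_1$ is nonpositive in $A_0$ and has nonzero derivative at $\xi$, so $s\,(p_0'(\xi)-p_1'(\xi))>0$. We may thus fix $\delta,\lambda>0$ such that the intervals $I_\xi=[\xi-2\delta,\xi+2\delta]$ are disjoint and
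\begin{equation}\label{eq:slope}
s\,\big(p_0'(x)-p_1'(y)\big)\ge\lambda\qquad\text{for all }x,y\in I_\xi .
\end{equation}
In terms of the $C^1$ function
\[
F_\xi(\e,x)=p_0(x+s\e)-p_1(x-s\e),
\]
both equations in \eqref{eq:ode} read $dx/d\e=-\partial_\e F_\xi/\partial_xF_\xi$. That is, they say that $F_\xi$ is constant along the solution. We have $F_\xi(0,\xi)=0$ and $\partial_xF_\xi(0,\xi)\ne0$. By the implicit function theorem, there is a unique solution $x_\xi(\e)$ starting from $\xi$ for small $\e$, and it satisfies
\begin{equation}\label{eq:necessary}
F_\xi(\e,x_\xi(\e))=0 .
\end{equation}

\subsection{A Gaussian example}
Let $w_0=w_1=1/2$, and let $\rho_0,\rho_1$ be normal densities with variance $1$ and means $1$ and $-1$. Then $A_0=(-\infty,0)$, and its endpoint does not move. With $T_0(x)=x+\e$ and $T_1(x)=x-\e$, the attacked classes are normal with means $1-\e$ and $-1+\e$. For $\e\le1$ the set $(-\infty,0)$ is still a Bayes classifier for them, so it is optimal by Lemma \ref{lem:criterion}. This is the translation argument of \cite{BCM}, which we now localize.

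\section{Global minimizers in one dimension}\label{sec:global}

\begin{theorem}[{\cite[Theorem 5.4]{GM}}]\label{thm:main}
Let Assumption \ref{as:densities} hold, and let $a_k,b_k$ solve \eqref{eq:ode} starting from the endpoints of the Bayes classifier. There is $\e_0>0$ such that, for every $\e\in[0,\e_0]$, the set
\[
A_\e=\bigcup_{k=1}^K(a_k(\e),b_k(\e))
\]
minimizes $R_\e$ among all Borel sets, and some $\pi_\e\in\Gamma(\nu,\nu^S)$ certifies $A_\e$ in the sense of \eqref{eq:certify}.
\end{theorem}

\begin{proof}
We check conditions (a) and (b) of Lemma \ref{lem:criterion}.

\textbf{Step 1: [Define the attack]} Fix a $C^1$ function $\chi:\R\to[0,1]$ that equals $1$ on $[-\delta,\delta]$ and vanishes outside $(-2\delta,2\delta)$. Summing over the finite endpoints of $A_0$, set
\[
V(x)=\sum_\xi s_\xi\,\chi(x-\xi),\qquad T_0(x)=x+\e V(x),\qquad T_1(x)=x-\e V(x).
\]
Take $\e\le\delta$ so small that $\e\|\chi'\|_\infty<1$ and $|x_\xi(\e)-\xi|<\delta$ for every $\xi$. Then $T_0,T_1$ are increasing diffeomorphisms of $\R$ that move points by at most $\e$. Moreover, $V=-1$ at each finite $a_k=a_k(\e)$ and $V=1$ at each finite $b_k=b_k(\e)$. Hence $T_0$ maps $(a_k,b_k)$ onto $(a_k-\e,b_k+\e)$, and $T_1$ maps it onto $(a_k+\e,b_k-\e)$. This is (a).

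\textbf{Step 2: [Compare the attacked densities]} We determine the sign of
\begin{equation}\label{eq:h}
h:=q_0-q_1=p_0(x+\e V)\,(1+\e V')-p_1(x-\e V)\,(1-\e V')
\end{equation}
in three regions.
\begin{enumerate}[(i)]
\item Where $|x-\xi|\le\delta$, we have $h(x)=F_\xi(\e,x)$. Here $sh$ is strictly increasing by \eqref{eq:slope}, and it vanishes at $x_\xi(\e)$ by \eqref{eq:necessary}. So $h<0$ exactly at the points of $A_\e$.
\item Where $\delta\le|x-\xi|\le2\delta$, we have $|p_0-p_1|\ge\lambda\delta$ by \eqref{eq:slope}. On this compact set $h\to p_0-p_1$ uniformly as $\e\to0$. So $h$ has the sign of $p_0-p_1$ for all small $\e$.
\item Outside the intervals $I_\xi$, we have $h=p_0-p_1$.
\end{enumerate}
In regions (ii) and (iii) the set $A_\e$ coincides with the Bayes classifier $A_0$. This proves (b), and with it the theorem.
\end{proof}

\begin{remark}[Uniqueness]\label{rem:unique}
Keeping the term discarded in the second inequality of \eqref{eq:lower} gives
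\[
R_\e(B)-R_\e(A_\e)\ge\int_{B\triangle A_\e}|h|\,dx\qquad\text{for every Borel set }B.
\]
By Step 2 and Assumption \ref{as:densities}, $h$ has finitely many zeros in $\{p_0+p_1>0\}$. Every minimizer therefore agrees with $A_\e$ almost everywhere on that set.
\end{remark}

\begin{remark}[The size of $\e_0$]
Quantifying $\e_0$ is one of the questions raised in \cite[Section 7]{GM}. If $p_i\le M$ and $|p_i'|\le L$ on the intervals $I_\xi$, then one may take any
\[
\e_0<\frac{\lambda\delta^2}{2L\delta+4M}.
\]
Indeed, choose $\chi$ with $|\chi'|\le2/\delta$, and let $\e\le\e_0$. Since $M\ge2\lambda\delta$ by \eqref{eq:slope}, we have $\e<\delta/8$. The maps $T_i$ are thus diffeomorphisms preserving each $I_\xi$, and $|h-(p_0-p_1)|\le\e(2L+4M/\delta)<\lambda\delta$. This is what (ii) requires. It also shows that $F_\xi(\e,\cdot)$ has opposite signs at $\xi\pm\delta$. Its unique zero between these points is $C^1$ in $\e$ by the implicit function theorem, so $x_\xi$ exists and stays in $(\xi-\delta,\xi+\delta)$ on all of $[0,\e_0]$.
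\end{remark}

\begin{remark}[Gaps in the support]
One may also allow endpoints $\xi$ near which both densities vanish identically, so that \eqref{eq:ode} is undefined. Keep such an endpoint fixed and choose $I_\xi$ inside the gap. Then $h=0$ on $I_\xi$, and the rest of the proof is unchanged.
\end{remark}

\section{Global minimizers in higher dimension}\label{sec:high}

Now let $A_0\subseteq\R^d$ be an open Bayes classifier with boundary $\Sigma_0$. Consider a $C^2$ map $\phi:[0,\e_1]\times\R^d\to\R^d$ such that each $\phi(\e,\cdot)$ is a diffeomorphism and $\phi(0,\cdot)$ is the identity. Put $A_\e=\phi(\e,A_0)$ and $\Sigma_\e=\partial A_\e$. For $x\in\Sigma_0$, let $n$ and $\kappa_1,\dots,\kappa_{d-1}$ be the outer unit normal and the principal curvatures of $\Sigma_\e$ at $z=\phi(\e,x)$. The densities along the normal line through $z$ are
\[
P_i(t)=p_i(z+tn)\,J(t),\qquad\text{where}\quad J(t)=\prod_{j=1}^{d-1}(1+t\kappa_j).
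\]
These functions also depend on $(\e,x)$, which we suppress. The evolution equation of \cite[Section 6.1]{GM} is
\begin{equation}\label{eq:flow}
\frac{d}{d\e}\big[P_0(\e)-P_1(-\e)\big]=0\qquad\text{for all }x\in\Sigma_0,
\end{equation}
where the derivative is total, with $x$ held fixed. We call $\phi$ a \emph{classical solution} if it satisfies \eqref{eq:flow}. Since $p_0=p_1$ on $\Sigma_0$, a classical solution satisfies
\begin{equation}\label{eq:necessary-d}
P_0(\e)=P_1(-\e).
\end{equation}

\begin{theorem}[{\cite[Theorem 6.4]{GM}}]\label{thm:high}
Let $p_0,p_1$ be $C^2$ with bounded first and second derivatives, and suppose that
\begin{equation}\label{eq:crossing}
(\nabla p_0-\nabla p_1)\cdot n\ge\lambda>0\qquad\text{on }\Sigma_0 .
\end{equation}
If $\phi$ is a classical solution of \eqref{eq:flow}, then for all small $\e$ the set $A_\e$ minimizes $R_\e$ among all Borel sets, and some $\pi_\e\in\Gamma(\nu,\nu^S)$ certifies it.
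\end{theorem}

\begin{proof}
We use the standard facts collected in Lemma \ref{lem:tube}. The surface $\Sigma_0$ is compact, and for small $\e$ the map $(z,t)\mapsto z+tn$ gives coordinates on a tube $|t|<r$ around $\Sigma_\e$, with $r$ independent of $\e$. In these coordinates $t$ is the signed distance and the volume element is $J(t)\,dt\,d\mathcal H^{d-1}(z)$.

\textbf{Step 1: [Define the attack]} The quantity $P_0'(t)-P_1'(\tau)$ is continuous in $(\e,x,t,\tau)$. At $\e=t=\tau=0$ it equals $(\nabla p_0-\nabla p_1)\cdot n$, because $p_0=p_1$ on $\Sigma_0$. By \eqref{eq:crossing} and compactness, there is $\delta\in(0,r/2)$ such that, for all small $\e$,
\begin{equation}\label{eq:slope-d}
P_0'(t)-P_1'(\tau)\ge\lambda/2\qquad\text{for }x\in\Sigma_0\text{ and }|t|,|\tau|\le2\delta .
\end{equation}
With $\chi$ as in Section \ref{sec:global}, define
\[
T_0(z+tn)=z+(t+\e\chi(t))\,n,\qquad T_1(z+tn)=z+(t-\e\chi(t))\,n
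\]
in the tube, and extend both maps by the identity. Take $\e\le\delta$ with $\e\|\chi'\|_\infty<1$. Then $T_0,T_1$ are $C^1$ diffeomorphisms that move points by at most $\e$. Within the tube they take $\{t<0\}$ onto $\{t<\e\}$ and $\{t<-\e\}$, respectively. This gives condition (a) of Lemma \ref{lem:criterion}.

\textbf{Step 2: [Compare the attacked densities]} The Jacobians of $T_0$ and $T_1$ in the tube are $(1\pm\e\chi')\,J(t\pm\e\chi)/J(t)$. Thus $h=q_0-q_1$ satisfies the analogue of \eqref{eq:h}:
\[
J(t)\,h(z+tn)=P_0(t+\e\chi)\,(1+\e\chi')-P_1(t-\e\chi)\,(1-\e\chi').
\]
\begin{enumerate}[(i)]
\item Where $|t|\le\delta$, the right side is $P_0(t+\e)-P_1(t-\e)$. It has the sign of $t$ by \eqref{eq:necessary-d} and \eqref{eq:slope-d}.
\item Where $\delta\le|t|\le2\delta$, the right side is continuous in $(\e,x,t)$. At $\e=0$ it equals $P_0(t)-P_1(t)$, which by \eqref{eq:slope-d} has the sign of $t$ and modulus at least $\lambda\delta/2$. By compactness it keeps this sign for all small $\e$.
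\item At distance more than $2\delta$ from $\Sigma_\e$, we have $h=p_0-p_1$. For small $\e$, all the surfaces $\Sigma_{\e'}$ with $0\le\e'\le\e$ lie within $\delta$ of $\Sigma_\e$. The moving boundary has therefore never met this region, and $A_\e$ coincides with $A_0$ in it.
\end{enumerate}
Since $J>0$, condition (b) holds, and Lemma \ref{lem:criterion} applies.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

For small $\e$, the classifiers produced by the evolution equations of \cite{GM} are Bayes classifiers of an explicit deformation of the data, and this accounts for their global optimality. We mention two questions that the argument does not answer.
\begin{enumerate}
\item As in \cite{GM}, Theorem \ref{thm:high} assumes that a classical solution exists. Our proof says nothing about the solvability of \eqref{eq:flow}.
\item Lemma \ref{lem:criterion} holds for every $\e$. It would be interesting to know whether a better choice of $T_0,T_1$ can follow the minimizer up to its first change of topology.
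\end{enumerate}

\appendix
\section{Normal coordinates}

The following facts are used only in Section \ref{sec:high}. Principal curvatures are the eigenvalues of the tangential derivative of the outer normal, and $d_\e(y)=\dist(y,A_\e)-\dist(y,A_\e^c)$ is the signed distance.

\begin{lemma}\label{lem:tube}
Under the hypotheses of Theorem \ref{thm:high}, $\Sigma_0$ is a compact $C^2$ hypersurface. There is $r>0$ such that, for all small $\e$, the map $(z,t)\mapsto z+tn(z)$ is a $C^1$ diffeomorphism from $\Sigma_\e\times(-r,r)$ onto $\{|d_\e|<r\}$. Its Jacobian is $J(t)>0$, and $d_\e(z+tn(z))=t$. The coefficients of the polynomial $J$ are continuous in $(\e,x)$.
\end{lemma}

\begin{proof}
By \eqref{eq:crossing}, the closed set $\Sigma_0$ is locally a regular level set of $p_0-p_1$, so it is a $C^2$ hypersurface. Each $p_i$ is integrable and Lipschitz, so it tends to $0$ at infinity. Since $p_i\ge0$, Taylor's formula gives $|\nabla p_i|^2\le2\|D^2p_i\|_\infty\,p_i$, so $\nabla p_i$ also tends to $0$. Hence \eqref{eq:crossing} forces $\Sigma_0$ to be bounded.

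The normal to $\Sigma_\e$ at $\phi(\e,x)$ is the unit vector in the direction of $(D_x\phi)^{-T}n(x)$. This vector and its tangential derivatives are continuous in $(\e,x)$, and so are the coefficients of $J$. It also follows that the maps $\Psi_\e(x,t)=\phi(\e,x)+t\,n(\phi(\e,x))$ converge to $\Psi_0$ in $C^1(\Sigma_0\times[-r,r])$ as $\e\to0$. For small $r$ the map $\Psi_0$ is a $C^1$ embedding, by the tubular neighborhood theorem for compact $C^2$ hypersurfaces \cite[Section 14.6]{GT}. Embeddings of a compact manifold form an open set in the $C^1$ topology \cite[Chapter 2, Theorem 1.4]{H}, so $\Psi_\e$ is an embedding for small $\e$.

Any point $y$ equals $z+d_\e(y)n(z)$, where $z$ is a nearest point of $\Sigma_\e$, and we always have $|d_\e(z+tn(z))|\le|t|$. Together with injectivity, this identifies the image as $\{|d_\e|<r\}$ and the coordinate $t$ as $d_\e$. Finally, the differential of $(z,t)\mapsto z+tn(z)$ multiplies the $j$th principal direction by $1+t\kappa_j$ and sends $\partial_t$ to $n$. Its determinant $J(t)$ never vanishes and equals $1$ at $t=0$, so it is positive.
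\end{proof}

\end{document}
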